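\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sT}{{\sf T}}
\newcommand{\sF}{{\sf F}}
\newcommand{\mmse}{{\sf mmse}}
\newcommand{\prc}{{\sf prec}}
\newcommand{\CF}{{\sf CF}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Optimal Estimation in Rotationally Invariant Generalized Linear Models\\ via Sequential Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear models whose rotationally invariant design matrix is accessed one matrix-vector product at a time. In the high-dimensional limit, we determine exactly which sequences of estimation errors are achievable when the computation between products is unrestricted. The answer is a finite-dimensional variational formula. When the products alternate between the matrix and its transpose, the RI-GAMP algorithm of Venkataramanan, K\"ogler and Mondelli attains it with suitable denoisers.

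We then classify the spectra for which one algorithm is optimal at every step, as Bayes-GAMP is for Gaussian designs. For non-Gaussian priors and channels, this happens if and only if the recurrence coefficients of the spectrum satisfy a shift identity from the third one on. Posterior-mean denoisers are optimal at every step if and only if the identity holds from the second one on. For all other spectra, the best denoisers depend on when the algorithm will stop. Finally, we give one explicit choice of denoisers that is within a logarithmic factor of the optimal number of products for every prior, channel, spectrum and stopping time.
\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates an unknown signal $\B x^*\in\R^d$ to observations
\begin{equation}\label{eq:glm}
y_i=q(\langle \B a_i,\B x^*\rangle,\varepsilon_i),\qquad i=1,\dots,n .
\end{equation}
Here $\B a_i$ is the $i$-th row of a design matrix $\B A\in\R^{n\times d}$, $\varepsilon_i$ is noise, and $q$ is known. Linear regression, logistic regression and one-bit compressed sensing all have this form. In large problems, $\B A$ is used only through products $\B A\B v$ and $\B A^{\sT}\B v$, and the number of products measures the cost of an algorithm. How small an error can be reached with a given number of products, and which vectors should be multiplied?

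For i.i.d.\ Gaussian designs, generalized approximate message passing (GAMP) \cite{Ran11} with posterior-mean denoisers is optimal among first order methods after every iteration \cite{CMW20,MW22}. Rotationally invariant designs allow an arbitrary spectrum. Vector AMP (VAMP) \cite{MP17,RSF19,SRF16} handles them through a singular value decomposition. Venkataramanan, K\"ogler and Mondelli \cite{VKM22}, building on \cite{Fan22}, introduced RI-GAMP, which needs only one product with $\B A$ and one with $\B A^{\sT}$ per iteration. They singled out the choice of denoisers as a key question and defined the optimal choice one iteration at a time. Finding it hard to compute, they proposed posterior means, which they did not expect to be optimal at each iteration.

\paragraph{Main contributions.} We answer this question in three parts.
\begin{enumerate}
\item Theorem~\ref{thm:main} characterizes the errors achievable by arbitrary adaptive algorithms with $t$ products, for any order of the products with $\B A$ and $\B A^{\sT}$. In the alternating order, the minimum error is an optimization over $\lfloor t^2/4\rfloor$ real parameters, and RI-GAMP attains it. The optimal denoisers are linear combinations of the iterates and of the current and past posterior means.
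\item Theorem~\ref{thm:class} determines the spectra for which optimizing one iteration at a time is correct. Outside an explicit family, no algorithm is optimal at every step. On a smaller family, which contains Gaussian and truncated Haar matrices, the posterior means of \cite{VKM22} are optimal at every step among all algorithms.
\item Theorem~\ref{thm:dyadic} gives an explicit RI-GAMP which, for every $t$, is at least as accurate after $2t\log_2(2t)$ products as any algorithm is after $t$ products. It stores $O(\log t)$ vectors. It inverts no covariance matrix, which was the source of the instability reported in \cite{VKM22}.
\end{enumerate}
The number of products is fixed as $n,d\to\infty$, and the limiting spectrum has infinite support. We do not determine whether the logarithmic factor in the third result is necessary.

\paragraph{Proof idea.} Consider the inverse squared distance from the signal to the span of all queries and answers. It grows when the algorithm chooses a query, and again when it receives an answer. In the basis of singular vectors, a query looks like an observation of the signal in Gaussian noise. In the coordinate basis, an answer looks like such an observation. The first fact reduces the geometry of any algorithm to a computation with polynomials, and the second bounds the quality of the next query. The classification rests on Horner's rule: any \emph{one} target in a block Krylov space can be reached by sequential products, but the targets of different steps are usually incompatible.

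\paragraph{Sequential products vs.\ spectral transformations.} Dudeja, Liu and Ma \cite{DLM24} prove that orthogonal AMP is optimal in a class of iterative algorithms for spiked matrices with rotationally invariant noise. Zhang, Ji, Venkataramanan and Mondelli \cite{ZJVM26} analyze a spectrally initialized VAMP for GLMs, whose fixed points match the conjectured Bayes risk. In both works, one iteration may apply an arbitrary function of the matrix, so products are not counted. Convolutional AMP \cite{Tak21}, memory AMP \cite{LHK22,TLC21} and warm-started VAMP \cite{SD22} use only products. Their guarantees concern state evolution and its fixed points; see \cite{HLK26} for a numerical comparison of speeds.

\paragraph{Other related work.} Rotational invariance underlies the matrix-vector lower bounds for PCA \cite{SER18}, sampling \cite{CDLLN23} and linear systems \cite{DEM26}. Our reduction to polynomials is in the spirit of the block Krylov reduction of \cite{CDLLN23}, but here the prior and the channel break the symmetry. Orthogonal polynomials give average-case optimal methods for quadratic problems \cite{PS20}. For optimality of AMP among low-degree polynomials with Gaussian noise, see \cite{FJSW26}. Our achievability proof uses the Haar conditioning method of \cite{RSF19,Tak20} and the orthogonal decomposition of iterates of \cite{DLM24,LM24}. The schedule in Theorem~\ref{thm:dyadic} is modelled on the universal restart sequence of \cite{LSZ93}.

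\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.} We call $\R^d$ \emph{side $0$} and $\R^n$ \emph{side $1$}. Side indices are read modulo $2$. Put $n_0=d$, $n_1=n$, $\B\theta_0=\B x^*$, $\B\theta_1=\B A\B x^*$, and
\[
\B W=\begin{pmatrix}0&\B A^{\sT}\\ \B A&0\end{pmatrix}\quad\text{on }\R^d\oplus\R^n .
\]
We write $P_E$ for the orthogonal projection on $E$. The relation $\B u\simeq\B u'$ means that $\|\B u-\B u'\|^2/n\to0$ in probability. Limits are taken with $n/d\to\delta\in(0,\infty)$.

\paragraph{Rotationally invariant generalized linear models.} We make the following assumptions.
\begin{enumerate}[label=\textbf{(M\arabic*)}]
\item $\B A=\B O_1^{\sT}\B\Lambda\B O_0$, where $\B O_0,\B O_1$ are independent Haar orthogonal matrices and $\B\Lambda$ is deterministic and diagonal. The singular values are uniformly bounded, and their empirical law converges to a law with infinite support.
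\end{enumerate}
Let $\mu_0$ and $\mu_1$ be the symmetric laws whose $2k$-th moments are the limits of $d^{-1}{\rm tr}(\B A^{\sT}\B A)^k$ and $n^{-1}{\rm tr}(\B A\B A^{\sT})^k$. Away from zero, $\mu_0=\delta\mu_1$. We write $\B y_1$ for the vector of observations \eqref{eq:glm}. We also allow side information $\B y_0\in\R^d$, which may be constant.
\begin{enumerate}[label=\textbf{(M\arabic*)},start=2]
\item The rows of $(\B x^*,\B y_0)$ are i.i.d.\ copies of $(\Theta_0,Y_0)$, with $\rho_0=\E\Theta_0^2<\infty$. The $\varepsilon_i$ are i.i.d.\ copies of $\varepsilon$, and $\B A$, $(\B x^*,\B y_0)$, $\B\varepsilon$ are independent. Let $\rho_1=\rho_0\int\lambda^2d\mu_1$, $\Theta_1\sim\cN(0,\rho_1)$ and $Y_1=q(\Theta_1,\varepsilon)$. On neither side is $\Theta_e$ a function of $Y_e$.
\item Let $Q_g$ be the law of $q(g,\varepsilon)$. For independent $G\sim\cN(0,2\rho_1)$ and $Z\sim\cN(0,1)$, we have $\E\|Q_G-Q_{G+\epsilon Z}\|_{\rm TV}=O(\epsilon^a)$ as $\epsilon\to0$, for some $a>0$.
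\end{enumerate}
Assumption (M3) holds for the sign channel, for logistic regression, and for linear regression and phase retrieval with any positive amount of Gaussian noise. It is used only in the lower bound, where some such condition is needed. Indeed, if $\B x^*\in\{0,1\}^d$ and $y_i=|\langle\B a_i,\B x^*\rangle|$, then one row of $\B A$ determines the signal.

\paragraph{Sequential algorithms.} Fix a \emph{pattern} $(e_1,\dots,e_t)\in\{0,1\}^t$. At step $s$, an algorithm chooses a query $\B v_s$ on side $e_s$, receives the answer $\B W\B v_s$, and outputs estimates $\hat{\B\theta}_{0,s},\hat{\B\theta}_{1,s}$. Queries and estimates are arbitrary measurable functions of $\B y_0,\B y_1,\B\Lambda$, private randomness and the answers received so far. The \emph{error profile} is the array $(\|\hat{\B\theta}_{e,s}-\B\theta_e\|^2/n_e)_{e\in\{0,1\},\,s\le t}$.

The \emph{alternating pattern} is $e_s=s\bmod2$. It is the pattern of RI-GAMP \cite{VKM22}:
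\begin{equation}\label{eq:rigamp}
\begin{aligned}
\B x^j&=\B A^{\sT}\B s^j-\textstyle\sum_{i<j}\beta_{ji}\hat{\B x}^i,&\hat{\B x}^j&={\sf f}_j(\B x^1,\dots,\B x^j,\B y_0),\\
\B r^j&=\B A\hat{\B x}^j-\textstyle\sum_{i\le j}\beta'_{ji}\B s^i,&\B s^{j+1}&={\sf h}_{j+1}(\B r^1,\dots,\B r^j,\B y_1),
\end{aligned}
\end{equation}
started from $\B s^1={\sf h}_1(\B y_1)$. The denoisers act row-wise. We take the debiasing coefficients $\beta,\beta'$ at their deterministic limits.

\paragraph{Scalar channels.} For $\gamma\ge0$ and an independent $Z\sim\cN(0,1)$, let
\[
\varphi_{e,\gamma}(h,y)=\E\{\Theta_e\mid\gamma\Theta_e+\sqrt\gamma Z=h,\ Y_e=y\}.
\]
Let $V$ be the corresponding posterior variance, and define
\begin{equation}\label{eq:F}
\mmse_e(\gamma)=\E V>0,\qquad \sF_e(\gamma)=\frac1{\mmse_e(\gamma)}-\frac1{\rho_e}-\gamma\ \ge0 .
\end{equation}
Thus $\sF_e$ is the precision that the posterior mean gains over linear estimation. By \cite{GWSV11}, applied conditionally on $Y_e$, the function $\mmse_e$ is continuous on $[0,\infty)$, and its derivative for $\gamma>0$ is $-\E V^2\in[-3/\gamma^2,0)$. Hence $\sF_e$ is locally Lipschitz on $(0,\infty)$, and $\sF_e'=\E V^2/(\E V)^2-1\ge0$. Since $V$ is the second derivative in $h$ of a log-Laplace transform, $\sF_e$ is strictly increasing unless $\Theta_e$ given $Y_e$ is Gaussian with nonrandom variance.

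\paragraph{Orthogonal polynomials.} The monic orthogonal polynomials of $\mu_e$ satisfy $p_{e,0}=1$, $p_{e,1}=\lambda$ and
\begin{equation}\label{eq:rec}
p_{e,k+1}=\lambda p_{e,k}-\alpha_{e,k}^2\,p_{e,k-1},\qquad\alpha_{e,k}>0 .
\end{equation}
The polynomials $\bar p_{e,k}=p_{e,k}/(\alpha_{e,1}\cdots\alpha_{e,k})$ are orthonormal. Odd polynomials vanish at zero, so $p_{0,k}=p_{1,k}$ for odd $k$. Comparing the norms of $p_{e,3}$ and $p_{e,1}$ gives $\alpha_{0,2}\alpha_{0,3}=\alpha_{1,2}\alpha_{1,3}$.

\section{Optimal Rotationally Invariant Generalized AMP}\label{sec:main}

\paragraph{State evolution.} Fix a pattern. Take a formal symbol $x$ on side $0$, and symbols $z_s$ on side $e_s$ for $s\le t$. Let $\cM$ be the space of expressions $w=\pi_0(\lambda)x+\sum_s\pi_s(\lambda)z_s$ with real polynomials $\pi_s$. Multiplication by $\lambda$ stands for $\B W$ and changes the side of a term. Thus $\cM=\cM_0\oplus\cM_1$. We declare the two summands orthogonal and set
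\begin{equation}\label{eq:norm}
\|w\|^2=\int\Big(\rho_0\pi_0^2+\sum_{s\ge1}\pi_s^2\Big)d\mu_e\qquad\text{for }w\in\cM_e .
\end{equation}
Put $\theta_0=x$ and $\theta_1=\lambda x$. A \emph{plan} consists of numbers $c_s\ge0$ and queries $v_s$ of the form
\begin{equation}\label{eq:plan}
v_s=\sum_{j\le s:\,e_j=e_s}K_{sj}\xi_j+\sum_{j<s:\,e_j\ne e_s}H_{sj}\lambda v_j,\qquad\text{where }\xi_j=c_j\theta_{e_j}+z_j .
\end{equation}
Let $E_s=\spn\{\xi_j,\lambda v_j:j\le s\}$. The state evolution parameters are
\begin{equation}\label{eq:se}
\ell_s^e=\dist^2(\theta_e,E_s),\qquad b_s^e=\sum_{j\le s:\,e_j=e}c_j^2,\qquad\gamma_s^e=\frac1{\ell_s^e}-\frac1{\rho_e}-b_s^e .
\end{equation}
Computing $\ell_s^e$ is a least squares problem in $s$ unknowns.

The number $\gamma_s^e$ is a signal-to-noise ratio (SNR). To see this, write $w\in\cM_e$ as $\kappa(w)\theta_e+w^\perp$ with $w^\perp\perp\theta_e$. Then $1/\ell_s^e-1/\rho_e$ is the maximum of $\kappa(w)^2/\|w^\perp\|^2$ over $E_s\cap\cM_e$, with $0/0=0$. Let $C_s^e$ consist of the elements of $E_s\cap\cM_e$ orthogonal to every $z_j$. Together with the $\xi_j$ on side $e$, it spans $E_s\cap\cM_e$. The noises $\xi_j^\perp=z_j$ are orthonormal and orthogonal to those of $C_s^e$, so the maximum splits:
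\begin{equation}\label{eq:snr}
\gamma_s^e=\max_{w\in C_s^e}\frac{\kappa(w)^2}{\|w^\perp\|^2},\qquad P_{E_s}\theta_e=\ell_s^e\Big(h_s^e+\sum_{j\le s:\,e_j=e}c_j\xi_j\Big).
\end{equation}
Here $h_s^e$ is the maximizer, scaled so that $\kappa(h_s^e)=\|(h_s^e)^\perp\|^2=\gamma_s^e$. In particular, $\gamma_s^e$ is nondecreasing in $s$.

A plan is \emph{admissible} if
\begin{equation}\label{eq:adm}
b_s^{e_s}\le\sF_{e_s}(\gamma_{s-1}^{e_s})\qquad\text{for all }s\le t,
\end{equation}
and \emph{tight} if equality always holds. In a tight plan, $(K,H)$ determines $c_1,c_2,\dots$ recursively. We write $\gamma_s^e(H)$ for the tight plan with $K=I$, that is, with $v=(I-\lambda H)^{-1}\xi$.

\paragraph{Algorithm.} A tight plan is executed by replacing $\lambda$ with $\B W$ and $\xi_j$ with a vector $\B\xi_j$. At step $s$, let $e=e_s$ and $\gamma=\gamma_{s-1}^e$. Let $\B h$ be the linear combination of the earlier $\B\xi_j$ and $\B W\B v_j$ that corresponds to $h_{s-1}^e$. Compute
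\begin{equation}\label{eq:alg}
\hat{\B\theta}_{e,s-1}=\varphi_{e,\gamma}(\B h,\B y_e),\qquad
c_s\B\xi_s=\frac{\hat{\B\theta}_{e,s-1}}{\mmse_e(\gamma)}-\B h-\sum_{j<s:\,e_j=e}c_j\B\xi_j,
\end{equation}
and form $\B v_s$ by \eqref{eq:plan}. The first formula defines the estimates on both sides at all steps. By Lemma~\ref{lem:tight}, the $\xi_s$ with $c_s=0$ are never needed.

\paragraph{Main result.} Let $\cR$ be the set of arrays $(\epsilon_s^e)$ for which some tight plan has $\mmse_e(\gamma_s^e)\le\epsilon_s^e$ for both $e$ and all $s\le t$.

\begin{theorem}\label{thm:main}
Assume {\rm (M1)--(M3)} and fix a pattern. The set $\cR$ is closed, and the following hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item For every algorithm, the distance from its error profile to $\cR$ tends to zero in probability.
\item For every $(\epsilon_s^e)\in\cR$ and $\eta>0$, an algorithm of the form \eqref{eq:alg}, with bounded Lipschitz approximations of the functions $\varphi_{e,\gamma}$, has errors at most $\epsilon_s^e+\eta$ with probability tending to one. For the alternating pattern, it is an RI-GAMP \eqref{eq:rigamp} with Lipschitz denoisers, whose estimates are row-wise functions of the iterates.
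\item The minimum asymptotic error in estimating $\B\theta_e$ after $t$ products equals
\begin{equation}\label{eq:value}
\inf_H\ \mmse_e\big(\gamma_t^e(H)\big).
\end{equation}
\end{enumerate}
\end{theorem}

If the algorithm may choose its pattern adaptively, the optimum is the minimum of \eqref{eq:value} over patterns. Indeed, for each of the $2^t$ patterns, apply (a) to the algorithm that copies the given one as long as it follows that pattern.

\paragraph{A continued-fraction bound.} Fix a side $e$ and a finitely supported sequence $B_1,B_2,\ldots\ge0$. Define
\begin{equation}\label{eq:T}
T_k=r_k+\frac{\alpha_{e,k+1}^2}{T_{k+1}},\qquad r_k=\begin{cases}1/\rho_0+B_k,&e+k\text{ even},\\ 1/B_k,&e+k\text{ odd}.\end{cases}
\end{equation}
The recursion terminates because $r_k=\infty$ for some $k$. Put
\[
\CF_0(B)=\alpha_{0,1}^2/T_1,\qquad\CF_1(B)=T_1/\alpha_{1,1}^2-1/\rho_1 .
\]
Both are nondecreasing in every $B_k$. Starting from $\bar\gamma_0^e=0$, let
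\begin{equation}\label{eq:bench}
\bar\gamma_t^e=\CF_e(B),\qquad B_k=\sF_{e+k}(\bar\gamma_{t-k}^{e+k})\ \text{ for }k\le t,\qquad B_k=0\ \text{ for }k>t .
\end{equation}
Lemma~\ref{lem:bench} shows that $\gamma_t^e\le\bar\gamma_t^e$ for every admissible plan. The bound relaxes the sequential problem by multiplying every known vector by $\lambda$ at every step.

\paragraph{Choice of denoisers.} Consider the alternating pattern. An algorithm or a plan is \emph{optimal at step $s$} if it attains the minimum error on the side of the $s$-th answer. The target is thus $\B x^*$ for odd $s$ and $\B A\B x^*$ for even $s$. The \emph{posterior-mean plan} is the tight plan with
\begin{equation}\label{eq:pm}
v_s=P_{E_{s-1}+\R\xi_s}\theta_0\quad(s\text{ even}),\qquad v_s=P_{E_{s-1}+\R\xi_s}\theta_1-P_{C_{s-1}^1}\theta_1\quad(s\text{ odd}).
\end{equation}
It describes the denoisers proposed in \cite{VKM22}, started from ${\sf h}_1(y)=\E\{\Theta_1\mid Y_1=y\}$; see the end of Appendix~\ref{app:ach}. For $j\in\{2,3\}$, consider the shift identity
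\[
({\rm S}_j):\qquad\alpha_{0,k+1}=\alpha_{1,k}\quad\text{and}\quad\alpha_{1,k+1}=\alpha_{0,k}\qquad\text{for all }k\ge j .
\]

\begin{theorem}\label{thm:class}
Assume {\rm (M1)--(M3)}. Suppose that $\sF_0$ and $\sF_1$ are strictly increasing, and that $\E\{\Theta_1\mid Y_1\}$ is not identically zero.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $({\rm S}_3)$ holds, then one plan is optimal at every step. The minimum error at step $s$ is $\mmse_{s+1}(\bar\gamma_s^{s+1})$.
\item If $({\rm S}_3)$ fails, let $t$ be the least integer such that $\alpha_{t+1,k+1}\ne\alpha_{t,k}$ for some $3\le k\le t$. Then no algorithm is optimal at both steps $t-1$ and $t$. At every step $s\ge t$, the minimum error is strictly larger than $\mmse_{s+1}(\bar\gamma_s^{s+1})$.
\item The posterior-mean plan is optimal at every step if and only if $({\rm S}_2)$ holds.
\end{enumerate}
\end{theorem}

Within these hypotheses, the classification depends on neither the prior nor the channel.

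\paragraph{A dyadic schedule.} Part (b) suggests looking for one algorithm that is nearly optimal at all times. Let $L_i=2^{\nu+1}-1$, where $2^\nu$ is the largest power of two dividing $i$. Thus $L=(1,3,1,7,1,3,1,15,\dots)$. Phase $i$ consists of a \emph{sweep} of length $L_i$ on side $1$, followed by one on side $0$. Each sweep has a message $\B M$ and a number $B$.

To start a sweep on side $e$, let $(\B M_k,B_k)$ belong to the latest sweep on side $e+k$ of length at least $k$. Set them to zero if there is no such sweep. Put $\B u_k=\B M_k$ if $e+k$ is even, and $\B u_k=\B M_k/B_k$ otherwise. With $e\in\{0,1\}$, $\gamma=\CF_e(B)$ and $T_k$ as in \eqref{eq:T}, compute
\begin{equation}\label{eq:field}
\B f=\sum_{k\ge1}\frac{(-1)^{\lfloor(k-e)/2\rfloor}}{T_1\cdots T_k}\,p_{e,k}(\B W)\B u_k,\qquad
\B h=\begin{cases}\B f,&e=0,\\(1/\rho_1+\gamma)\B f,&e=1.\end{cases}
\end{equation}
Terms with an infinite denominator are omitted. The current estimate is $\varphi_{e,\gamma}(\B h,\B y_e)$. The new sweep has
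\[
\B M=\varphi_{e,\gamma}(\B h,\B y_e)/\mmse_e(\gamma)-\B h,\qquad B=\sF_e(\gamma).
\]
It computes $p_{e,k}(\B W)\B M$ for $k\le L_i$ by \eqref{eq:rec}. Since $p_{e+k,k}=p_{e,k}$, these are exactly the vectors that \eqref{eq:field} needs later.

\begin{theorem}\label{thm:dyadic}
Assume {\rm (M1)--(M3)}. The dyadic schedule has the alternating pattern. Its first $t$ phases use at most $2t\log_2(2t)$ products and $O(\log(2t))$ stored vectors. In the sense of Theorem~\ref{thm:main}(b), its errors are then at most $\mmse_e(\bar\gamma_t^e)$ on both sides. No algorithm with $t$ products, in any order, has a smaller asymptotic error than $\mmse_e(\bar\gamma_t^e)$.
\end{theorem}

\section{Examples}

\paragraph{Gaussian and truncated Haar designs.} For i.i.d.\ $\cN(0,1/d)$ entries, $(\alpha_{0,k}^2)=(\delta,1,\delta,1,\dots)$ and $(\alpha_{1,k}^2)=(1,\delta,1,\delta,\dots)$. So $({\rm S}_2)$ holds, in agreement with \cite{CMW20,MW22}. Next let $\B A$ be an $n\times d$ block of an $N\times N$ Haar matrix, with $d/N\to a$ and $n/N\to b$ in $(0,1)$. The limiting spectrum is a Wachter law. Its Jacobi parameters \cite{DE15} give
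\[
(\alpha_{0,k}^2)=\big(b,\ a(1-b),\ b(1-a),\ a(1-b),\ b(1-a),\dots\big),
\]
and $(\alpha_{1,k}^2)$ is obtained by exchanging $a$ and $b$. Again $({\rm S}_2)$ holds, so posterior means are optimal at every step.

\paragraph{Square designs.} If $\delta=1$, there is a single sequence $(\alpha_k)$, and every bounded positive sequence occurs. Condition $({\rm S}_j)$ says that $\alpha_j=\alpha_{j+1}=\cdots$. Hence $({\rm S}_3)$ is strictly weaker than $({\rm S}_2)$.

\paragraph{The first conflict.} With $v_1=\xi_1$, consider second queries of the form
\[
v_2=c_2\xi_2+\frac{c_1}{1+\rho_0c_1^2\alpha^2}\,\lambda\xi_1 .
\]
By Lemma~\ref{lem:chain}, the posterior mean has $\alpha=\alpha_{0,2}$. The best query for step $2$ has $\alpha=\alpha_{1,3}$. The best query for step $3$, with $c_3$ held fixed, has $\alpha=\alpha_{0,4}$.

The experiments of \cite{VKM22} use $\sqrt6\cdot{\rm Beta}(1,2)$ singular values. For $\delta=1$, the moments $6^k/((k+1)(2k+1))$ give
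\[
(\alpha_2^2,\alpha_3^2,\alpha_4^2)=6\Big(\frac7{30},\frac{57}{245},\frac{683}{2793}\Big)\approx(1.400,\ 1.396,\ 1.467).
\]
So in one-bit compressed sensing with a Rademacher prior, posterior means are slightly suboptimal at step $2$, and no algorithm is optimal at both steps $2$ and $3$.

\section{Proof Sketch of Theorem \ref{thm:main}}

Let $\B E_s$ be the span of the first $s$ queries and answers of an arbitrary algorithm. Split the growth of $n_e/\dist^2(\B\theta_e,\B E_s)$ into a part $b_s^e$ due to queries and a part $\hat\gamma_s^e$ due to answers.

Lemma~\ref{lem:geom} shows that $\hat\gamma_s^e$ is asymptotically the SNR of a plan. The reason is that the conditional law of $\B W$ is invariant under rotations that fix the signal and everything seen so far. The new part of a query can therefore be rotated into a multiple of the signal plus a fresh Gaussian vector.

Lemma~\ref{lem:info} shows that no estimate has error below $\mmse_e(\hat\gamma_s^e)$. The reason is that the whole interaction can be simulated from a Gaussian observation of slightly larger SNR and finitely many exact inner products with the signal. After a small smoothing, these inner products do not help. Applied to the next query, this lemma also shows that the plan is asymptotically admissible.

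For achievability, \eqref{eq:alg} makes the noise in $\B\xi_s$ orthogonal to all vectors on which the Haar matrices have been revealed. It then behaves like the free symbol $z_s$. The appendices give complete proofs.

{\small
\begin{thebibliography}{CDLLN23}
\bibitem[CDLLN23]{CDLLN23} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, S.~Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
\bibitem[CMW20]{CMW20} M.~Celentano, A.~Montanari, Y.~Wu. The estimation error of general first order methods. COLT, 2020.
\bibitem[DE15]{DE15} A.~Dubbs, A.~Edelman. Infinite random matrix theory, tridiagonal bordered Toeplitz matrices, and the moment problem. \emph{Linear Algebra Appl.}, 2015.
\bibitem[DEM26]{DEM26} M.~Derezi\'nski, E.~N. Epperly, R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem[DLM24]{DLM24} R.~Dudeja, S.~Liu, J.~Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
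\bibitem[Fan22]{Fan22} Z.~Fan. Approximate message passing algorithms for rotationally invariant matrices. \emph{Ann. Statist.}, 2022.
\bibitem[FJSW26]{FJSW26} D.~Fu, C.~Jones, Y.~Sohn, A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\bibitem[GWSV11]{GWSV11} D.~Guo, Y.~Wu, S.~Shamai, S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[HLK26]{HLK26} S.~Huang, L.~Liu, B.~M. Kurkoski. Memory AMP: overflow avoidance, complexity reduction, and comparative analysis. arXiv:2608.08513.
\bibitem[LHK22]{LHK22} L.~Liu, S.~Huang, B.~M. Kurkoski. Memory AMP. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[LM24]{LM24} S.~Liu, J.~Ma. Unifying AMP algorithms for rotationally-invariant models. arXiv:2412.01574.
\bibitem[LSZ93]{LSZ93} M.~Luby, A.~Sinclair, D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 1993.
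\bibitem[MP17]{MP17} J.~Ma, L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
\bibitem[MW22]{MW22} A.~Montanari, Y.~Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
\bibitem[PS20]{PS20} F.~Pedregosa, D.~Scieur. Acceleration through spectral density estimation. ICML, 2020.
\bibitem[Ran11]{Ran11} S.~Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.
\bibitem[RSF19]{RSF19} S.~Rangan, P.~Schniter, A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem[SD22]{SD22} N.~Skuratovs, M.~E. Davies. Compressed sensing with upscaled vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[SER18]{SER18} M.~Simchowitz, A.~El Alaoui, B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
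\bibitem[SRF16]{SRF16} P.~Schniter, S.~Rangan, A.~K. Fletcher. Vector approximate message passing for the generalized linear model. arXiv:1612.01186.
\bibitem[Tak20]{Tak20} K.~Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem[Tak21]{Tak21} K.~Takeuchi. Bayes-optimal convolutional AMP. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[TLC21]{TLC21} F.~Tian, L.~Liu, X.~Chen. Generalized memory approximate message passing. Preprint, 2021.
\bibitem[VKM22]{VKM22} R.~Venkataramanan, K.~K\"ogler, M.~Mondelli. Estimation in rotationally invariant generalized linear models via approximate message passing. ICML, 2022. arXiv:2112.04330.
\bibitem[ZJVM26]{ZJVM26} Y.~Zhang, H.~C. Ji, R.~Venkataramanan, M.~Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
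\end{thebibliography}}

\appendix

\section{Background on Plans}

\subsection{Compactness and tightening}\label{app:compact}

Write each query as a vector of polynomial coefficients with respect to $\xi_1,\dots,\xi_t$. A query in the span of the earlier ones may be replaced by $\xi_s$. This can only enlarge the spaces $E_s$, so it preserves admissibility. Linearly independent queries may be orthonormalized, for the Euclidean inner product on coefficients, without changing any $E_s$. The family $\{\xi_j,\lambda v_j\}$ is then orthonormal in the same sense, and the rows of $(K,H)$ are unit vectors. Such query sequences form a compact set.

Since $\mu_e$ has infinite support, \eqref{eq:norm} is a norm. Also $\theta_e\notin E_s$, because an element of $E_s$ is determined by its coefficients on the $z_j$. Hence $\ell_s^e>0$, and $\ell_s^e,\gamma_s^e$ are smooth in $(v,c)$ wherever the queries are independent. By induction on $s$, admissible $c_s$ are bounded. Thus the admissible plans with orthonormal queries form a compact set.

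\begin{lemma}\label{lem:tight}
For every admissible plan there is a tight plan with the same pattern and with every $\gamma_s^e$ at least as large. One can require either that its queries involve no $\xi_j$ with $c_j=0$, or that they are linearly independent.
\end{lemma}

\begin{proof}
We construct the new plan, marked with primes, step by step, keeping $b'^e_s\ge b_s^e$. On each side, lay consecutive intervals $I_j$ of lengths $c_j^2$ on $[0,\infty)$, and likewise $I_j'$. Put $U_{ji}=|I_j\cap I_i'|/(c_jc_i')$ if $e_i=e_j$ and $c_jc_i'>0$, and $U_{ji}=0$ otherwise. These are inner products between two orthonormal families of normalized indicators, so $U$ is a contraction. Since $b'\ge b$, it is lower triangular and $Uc'=c$.

Let $\Phi$ be the $\R[\lambda]$-linear map that fixes $x$ and sends $z_j$ to $\sum_iU_{ji}z_i$. Then $\Phi\xi_j=\sum_iU_{ji}\xi_i'$, so $v_j'=\Phi v_j$ is a legal query and $\Phi E_s\subset E_s'$. The map $\Phi$ sends $C_s^e$ into $C_s'^e$, preserves $\kappa(w)$, and does not increase $\|w^\perp\|$. By \eqref{eq:snr}, $\gamma_s'^e\ge\gamma_s^e$. The tight choice of $c_{s+1}'$ then gives $b'_{s+1}\ge b_{s+1}$, which closes the induction.

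These queries avoid every $\xi_i'$ with $c_i'=0$. For the second option, use $\xi_s'$ whenever $\Phi v_s$ lies in the span of the earlier new queries. The inclusion $\Phi E_s\subset E_s'$ still holds.
\end{proof}

It follows that $\cR$ is unchanged if ``tight'' is replaced by ``admissible''. Therefore $\cR$ is closed, and the maximum of $\gamma_t^e$ is attained.

Take a maximizing tight plan with independent queries. An arbitrarily small change of the diagonal of $K$ makes $K$ invertible, and the tight parameters vary continuously. The queries $K^{-1}v$ define the same spaces $E_s$ and satisfy \eqref{eq:plan} with $(I,K^{-1}HK)$. So the maximum equals $\sup_H\gamma_t^e(H)$, and Theorem~\ref{thm:main}(c) follows from parts (a) and (b).

\subsection{Projection on Krylov spaces}

Given depths $D_j\ge0$, let $\cK=\spn\{\lambda^k\xi_j:0\le k\le D_j\}$. Fix a side $e\in\{0,1\}$. \emph{Level $k$} is the set $J_k=\{j:e_j=e+k,\ D_j\ge k\}$, and its \emph{type} is $e+k\bmod2$. Put
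\[
B_k=\sum_{j\in J_k}c_j^2,\qquad M_k=\sum_{j\in J_k}c_j\xi_j .
\]
Define $u_k,f,h\in\cM$ as in \eqref{eq:field}, with $\lambda$ in place of $\B W$.

\begin{lemma}\label{lem:chain}
With $\gamma=\CF_e(B)$ and $\ell=(1/\rho_e+B_0+\gamma)^{-1}$, we have $\dist^2(\theta_e,\cK)=\ell$ and $P_{\cK}\theta_e=\ell(M_0+h)$. If $e=1$, then $f$ is the projection of $\theta_1$ on $\spn\{\bar p_{1,k}\xi_j:k\ge1,\ j\in J_k\}$.
\end{lemma}

\begin{proof}
Drop the index $e$ from $\alpha$ and $\bar p$. Regard $\cM_e$ as a centered Gaussian space, so that projections are conditional expectations. For levels of type $0$, the variables $X_k=\bar p_kx$ are independent with variance $\rho_0$. For levels of type $1$, put
\[
X_k=\lambda\bar p_kx=\alpha_kX_{k-1}+\alpha_{k+1}X_{k+1}\qquad(\alpha_0=0).
\]
Then $X_0=\theta_e$. The space $\cK\cap\cM_e$ is spanned by the observations $\bar p_k\xi_j=c_jX_k+\bar p_kz_j$ for $j\in J_k$. Their noises are independent and standard, so $\bar p_kM_k$ is sufficient for level $k$.

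We eliminate levels starting from the deepest. At a level of type $0$, the law of $X_k$ given levels $\ge k$ is $\cN(S_k/T_k,1/T_k)$, where
\[
S_k=\bar p_ku_k+\alpha_{k+1}S_{k+1}/T_{k+1}.
\]
At a level $k\ge1$ of type $1$, levels $\ge k$ inform on $X_{k-1}$ only through
\[
S_k=\bar p_ku_k-\alpha_{k+1}S_{k+1}/T_{k+1},
\]
which equals $\alpha_kX_{k-1}$ plus independent noise of variance $T_k$. Each statement follows from the other one at level $k+1$, by adding precisions in the first case and variances in the second. Unrolling gives $f=\alpha_1S_1/T_1$.

If $e=0$, the first statement at $k=0$ is the claim. If $e=1$, then $\theta_1=\alpha_1X_1$ has law $\cN(f,\alpha_1^2/T_1)$ given levels $\ge1$, and level $0$ adds precision $B_0$.
\end{proof}

Let $\cK_t$ be the space with depths $D_j=t+1-j$ for $j\le t$. By \eqref{eq:plan}, $E_t\subset\cK_t$.

\begin{lemma}\label{lem:bench}
Every admissible plan, with any pattern, satisfies $\gamma_t^e\le\bar\gamma_t^e$.
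\end{lemma}

\begin{proof}
Lemma~\ref{lem:chain} gives $\gamma_t^e\le\CF_e(B)$ with $B_k=b_{t+1-k}^{e+k}$ for $k\le t$. By \eqref{eq:adm} and the monotonicity of $\gamma$, we have $B_k\le\sF_{e+k}(\gamma_{t-k}^{e+k})$. Now induct on $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Achievability}\label{app:ach}

Call a plan \emph{proper} if each step either has equality in \eqref{eq:adm} or has $c_s=0$, and no query involves a $\xi_j$ with $c_j=0$. We show that \eqref{eq:alg} attains the errors $\mmse_e(\gamma_s^e)$ of every proper plan. By Lemma~\ref{lem:tight}, this gives part (b). We delete the symbols $z_j$ with $c_j=0$, which changes no distance.

\paragraph{A scalar model.} An orthonormal basis of $\cM_e$ consists of the elements $\bar p_{e,k}w$ that lie on side $e$, where $w\in\{x/\sqrt{\rho_0},z_1,z_2,\dots\}$. We construct linear isometries $\iota:\cM_e\to L^2$.

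Send $x$ to $\Theta_0$. Send the basis elements with $k\ge1$ to independent standard Gaussians, independent of $(\Theta_0,Y_0,\varepsilon)$. Put $\Theta_1=\iota(\lambda x)$ and $Y_1=q(\Theta_1,\varepsilon)$. We define $\iota(z_s)$ inductively, keeping the property that $\iota(E_s\cap\cM_e)$ consists of functions of $Y_e$ and $\iota(C_s^e)$.

At step $s$, let $e=e_s$ and drop the indices $e$ and $s-1$. For $w\in C$, the variables $\iota(w^\perp)$ are jointly Gaussian and independent of $(\Theta,Y)$. By \eqref{eq:snr},
\[
\hat\Theta:=\E\{\Theta\mid Y,\iota(C)\}=\varphi_{e,\gamma}(\iota(h),Y),
\]
and its error is $m=\mmse_e(\gamma)$. Let $\tilde\Theta=\iota(P_E\theta)$, whose error is $\ell$. If $c_s>0$, then $c_s^2=1/m-1/\ell$, and we set
\[
\iota(z_s)=\frac1{c_s}\Big(\frac{\hat\Theta-\Theta}m-\frac{\tilde\Theta-\Theta}\ell\Big).
\]
Then $c_s\iota(\xi_s)=\hat\Theta/m-\tilde\Theta/\ell$, which is \eqref{eq:alg}.

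The errors $\hat\Theta-\Theta$ and $\tilde\Theta-\Theta$ are orthogonal to $\iota(E\cap\cM_e)$. Their inner products with $\Theta$ are $-m$ and $-\ell$, and their inner product with each other is $m$. So $\iota(z_s)$ has norm one and is orthogonal to $\Theta$ and to $\iota(E\cap\cM_e)$. In particular, it is orthogonal to the earlier $\iota(z_j)$ and to $\iota(w^\perp)$ for $w\in C$. It is a function of $\Theta$, $Y$ and these last variables, so it is independent of the remaining Gaussian directions. Hence $\iota$ remains an isometry.

\paragraph{Coupling with the matrix.} We construct arrays $\B\iota(w)$ whose rows are i.i.d.\ copies of the scalar model, built on the true $\B x^*,\B y_0,\B\varepsilon$, such that
\begin{equation}\label{eq:inter}
\B W\B\iota(w)\simeq\B\iota(\lambda w)\qquad\text{for all $w$ of degree at most }t+1 .
\end{equation}
We use the following conditioning fact. Suppose that a Haar matrix $\B O$ of size $N$ has been revealed on a subspace $S$ of bounded dimension. Let $\B u$ be determined by the past, with $\|\B u\|^2/N\to1$ and $P_S\B u\simeq0$. Given the past, $\B OP_{S^\perp}\B u$ is uniform on a sphere in $(\B OS)^\perp$. Supplying an independent radius and an independent component in $\B OS$, we obtain a standard Gaussian vector $\B g$, independent of the past, with $\B O\B u\simeq\B g$. The same holds for $\B O^{\sT}$.

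Write $\B W=\B O^{\sT}\B L\B O$ with $\B O=\B O_0\oplus\B O_1$ and $\B L$ deterministic. Process the symbols $w=x/\sqrt{\rho_0},z_1,z_2,\dots$ in order. The array $\B\iota(w)$ is a row-wise function of the data and of the Gaussian arrays already constructed.
\begin{itemize}
\item Reveal $\B O\B\iota(w)$. By the law of large numbers and the isometry property, the input is asymptotically orthogonal to all earlier vectors in the coordinate basis. Hence $\B O\B\iota(w)\simeq\B g_w$, a fresh Gaussian vector.
\item For $k=1,\dots,t+2$, reveal $\B O^{\sT}\bar p_{e,k}(\B L)\B g_w$, where $e$ is the side of $\lambda^kw$. By concentration of Gaussian quadratic forms and orthonormality of the polynomials, the input has normalized norm tending to one and is asymptotically orthogonal to all earlier vectors in the singular basis. The output is therefore $\simeq$ a fresh Gaussian vector, which we take as $\B\iota(\bar p_{e,k}w)$.
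\end{itemize}
The revealed subspaces are always spanned by asymptotically orthonormal families, so the condition $P_S\B u\simeq0$ holds each time. We obtain $\bar p_{e,k}(\B W)\B\iota(w)\simeq\B\iota(\bar p_{e,k}w)$. Since $\|\B W\|$ is bounded, this gives \eqref{eq:inter}.

\paragraph{Running the algorithm.} The arrays use $\B y^\circ=q(\B\iota(\lambda x),\B\varepsilon)$ in place of $\B y_1$. The vector $\B\theta_1$ is uniform on a sphere given its norm, and $\|\B\theta_1\|^2/n\to\rho_1$. So, outside an event of probability $o(1)$, its coordinates have densities bounded by a constant times that of $\cN(0,2\rho_1)$. Approximate $\arctan q$ by bounded Lipschitz functions, in $L^1$ of the product of this Gaussian law and the law of $\varepsilon$. Since $\B\theta_1\simeq\B\iota(\lambda x)$, we get $n^{-1}\sum_i\min(1,|y_i-y_i^\circ|)\to0$ in probability.

Now replace each function $\varphi_{e,\gamma}$ that occurs by a bounded Lipschitz function that is close to it in $L^2$ under the scalar model. By \eqref{eq:inter} and induction, the limiting distance between a computed vector and its array is at most a weighted sum of these $L^2$ errors. The weight of an error depends only on the plan and on the Lipschitz constants of later approximations. Choosing the approximations from the last to the first makes the sum arbitrarily small. This proves the error bounds.

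Finally, consider the alternating pattern. In \eqref{eq:rigamp}, each answer equals the new iterate plus a deterministic combination of earlier queries. Its coefficients depend only on denoisers already chosen. By induction, our answers and queries are row-wise Lipschitz functions of the RI-GAMP iterates and of $\B y_0,\B y_1$. This defines the denoisers. \qed

\paragraph{The denoisers of \cite{VKM22}.} In the scalar model, $\iota(P_{E_{s-1}+\R\xi_s}\theta_e)=\hat\Theta$ and $\iota(P_{C_{s-1}^1}\theta_1)=\E\{\Theta_1\mid\iota(C_{s-1}^1)\}$. So \eqref{eq:pm} is the choice of \cite{VKM22}, provided that their debiased iterates span $\iota(C_s^e)$. This holds, by induction, whenever their state evolution theorem applies. Write a new iterate as $\iota(w+\sum_j\kappa_j\xi_j)$ with $w\in C_s^e$. By that theorem, its conditional mean given $\Theta_e$, $Y_e$ and the earlier iterates is linear in $\Theta_e$ and those iterates. The same is true of $\iota(w)$. Hence $\sum_j\kappa_j\iota(z_j)$ is such a linear function. It is also orthogonal to all such functions, so it vanishes.

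\subsection{The lower bound}\label{app:lb}

\paragraph{Smoothing.} Take $\epsilon_1=n^{-2-2/a}$ and $\epsilon_0=\epsilon_1/n$, with $a$ from (M3). For independent standard Gaussian vectors $\B g_0,\B g_1$, redefine
\[
\check{\B\theta}_0=\B x^*,\quad\B\theta_0=\B x^*+\epsilon_0\B g_0,\quad\B\theta_1=\B A\B\theta_0,\quad\check{\B\theta}_1=\B\theta_1+\epsilon_1\B g_1,\quad\B y_1=q(\check{\B\theta}_1,\B\varepsilon).
\]
This changes the law of $(\B A,\B x^*,\B y_0,\B y_1)$ by $o(1)$ in total variation. Indeed, the shift $\epsilon_0\B A\B g_0$ has norm $o_P(\epsilon_1)$, so it is absorbed by the Gaussian noise $\epsilon_1\B g_1$. Removing that noise costs $O(n\epsilon_1^a)+o(1)$, by (M3) and the density bound above. The targets move by $o_P(1)$ in norm. So it suffices to prove part (a) in the smoothed model.

\paragraph{Two sources of precision.} We may assume that the queries are linearly independent. Put $\B E_0=0$. Let $\B E_{s-1}^+$ be obtained from $\B E_{s-1}$ by adding one direction on side $e_s$, chosen by the algorithm so that $\B v_s\in\B E_{s-1}^+$. Let $\B E_s=\B E_{s-1}^++\R\B W\B v_s$. With $\prc_e(\B E)=n_e/\dist^2(\B\theta_e,\B E)$, define
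\[
c_s^2=\prc_{e_s}(\B E_{s-1}^+)-\prc_{e_s}(\B E_{s-1}),\qquad\hat\gamma_s^e=\prc_e(\B E_s)-\prc_e(0)-b_s^e,
\]
where $b_s^e$ is as in \eqref{eq:se}. Thus $\hat\gamma_s^e$ is the sum of the increments of $\prc_e$ caused by answers. Note that $\prc_e(0)\to1/\rho_e$. In the next two lemmas we ignore events of probability $o(1)$ on which a precision is infinite.

\begin{lemma}\label{lem:geom}
If $c_1,\dots,c_s$ are bounded in probability, then there is a random plan with these $c_j$ and with independent queries such that $\hat\gamma_j^e=\gamma_j^e+o_P(1)$ for both $e$ and all $j\le s$.
\end{lemma}

\begin{proof}
We use induction on $s$ and construct vectors $\B z_s$ that play the role of the symbols $z_s$. Let $e=e_s$ and $\B\zeta=\B\theta_e-P_{\B E_{s-1}}\B\theta_e$. By induction, $n_e/\|\B\zeta\|^2$ is bounded in probability. Let $S$ be the part of $\B E_{s-1}+\R\B\theta_e$ on side $e$. Up to sign, the new direction is $\cos\phi\,\B\zeta/\|\B\zeta\|+\sin\phi\,\B u$, where $\phi\in(0,\pi/2]$ and $\B u\perp S$ is a unit vector. Then $c_s^2=n_e\cot^2\phi/\|\B\zeta\|^2$.

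Draw a fresh standard Gaussian vector $\B g$ on side $e$. Choose an orthogonal map $\B R$ that fixes $S$ and the other side pointwise, and takes $P_{S^\perp}\B g$ to a positive multiple of $\B u$. Set $\B z_s=\B R\B g$. Then
\[
\B E_{s-1}^+=\B E_{s-1}+\R(c_s'\B\theta_e+\B z_s),\qquad c_s'=c_s\frac{\|P_{S^\perp}\B g\|}{\sqrt{n_e}}-\frac{\langle\B g,\B\zeta\rangle}{\|\B\zeta\|^2}=c_s+o_P(1).
\]
Apply Lemma~\ref{lem:equiv}, counting $\B W\B\theta_0=\B\theta_1$ as the first product. Given the history and $\B g$, the matrix $\B R^{\sT}\B W\B R$ has the same law as $\B W$. Moreover, $\B R$ fixes each $\B w\in\{\B\theta_0,\B z_1,\dots,\B z_{s-1}\}$. So for every polynomial $\pi$,
\[
\langle\B w,\pi(\B W)\B z_s\rangle\stackrel{d}{=}\langle\B w,\pi(\B W)\B g\rangle=o_P(n),\qquad
\langle\B z_s,\pi(\B W)\B z_s\rangle\stackrel{d}{=}\langle\B g,\pi(\B W)\B g\rangle=n_e\!\int\pi\,d\mu_e+o_P(n).
\]
Consider the substitution $(\lambda,x,z_j)\mapsto(\B W,\B\theta_0,\B z_j)$. On expressions of bounded degree, it preserves normalized norms up to a uniform factor $1+o_P(1)$, because the limiting Gram matrix is positive definite.

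Each query is a linear combination of the vectors $c_j'\B\theta_{e_j}+\B z_j$ and of earlier answers. The same coefficients define a plan with independent queries. With parameters $c'$, its space $E_j$ is mapped onto $\B E_j$. Hence $\prc_e(\B E_j)=(1+o_P(1))/\ell_j^e$. By compactness and continuity (Appendix~\ref{app:compact}), we may replace $c'$ by $c$.
\end{proof}

\begin{lemma}\label{lem:info}
Suppose that $\prc_e(\B E_s)$ is bounded in probability. Then both $\|\hat{\B\theta}_{e,s}-\B\theta_e\|^2/n_e$ and $1/\prc_e(\B E_s^+)$ are at least $\mmse_e(\hat\gamma_s^e)-o_P(1)$.
\end{lemma}

\begin{proof}
Write $\B\theta=\B\theta_e$, and fix $\gamma,\eta>0$. Consider an observer who has no access to $\B A$. The observer knows $\|\B\theta\|$, $\B\theta_{e+1}$, $\B y_0$, $\B y_1$ and a pool of $\lceil\gamma/\eta\rceil+2s$ independent observations $\sqrt\eta\,\B\theta+\cN(0,\B I)$. The observer may also \emph{probe} $\B\theta$, that is, learn its inner product with a chosen vector. By rotational invariance, the data of the other side are conditionally independent of those of side $e$ given $\|\B\theta\|$. So Lemma~\ref{lem:probe} applies to this observer.

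We show that the observer can simulate the algorithm. Suppose that the simulation has reached $\B E=\B E_{j-1}^+$. The observer learns $P_{\B E}\B\theta$ by probing, and picks $\B\theta^\circ$ with the same projection and norm. The observer then samples an answer $\B a^\circ$ from the kernel of Lemma~\ref{lem:equiv}, with $\B\theta^\circ$ in place of $\B\theta$.

If this answer lies on side $e+1$, it has the correct law, by equivariance. Otherwise write $\B a^\circ=P_{\B E}\B a^\circ+r\B u^\circ$, with $\B u^\circ\perp\B E$ a unit vector. Nothing more is needed if $r=0$. If $r>0$, equivariance shows that a correctly distributed answer is $P_{\B E}\B a^\circ+r\B u$, where $\B u$ is uniform among the unit vectors on side $e$ satisfying
\begin{equation}\label{eq:overlap}
\B u\perp\B E,\qquad\langle\B u,\B\theta\rangle=\langle\B u^\circ,\B\theta^\circ\rangle .
\end{equation}

The observer can compute the increment $\Delta$ of $\prc_e$ that this answer causes. Combining the next $\lceil\Delta/\eta\rceil+1$ observations of the pool gives $\B w=\sqrt{\Delta'}\,\B\theta+\B g$, with $\Delta'\ge\Delta+\eta$ and $\B g$ a fresh standard Gaussian vector. The observer projects $\B w$ and a private Gaussian vector on $\B E^\perp$, orthonormalizes them, and probes both. Since $\prc_e(\B E+\R\B w)=\prc_e(\B E)+\Delta'+o_P(1)$, with probability tending to one some unit combination $\B u$ of the two vectors satisfies \eqref{eq:overlap}. Choose its coefficients using only the probe values and the required overlap. The law of $\B u$ is then invariant under rotations fixing $\B E$ and $\B\theta$, so it is the required uniform law.

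If the pool runs out or no such combination exists, the observer gives up, and we complete the transcript with its correct conditional law. The signal and the transcript then have exactly their true joint law. On the event $\hat\gamma_s^e\le\gamma$, the pool does not run out. On that event, except with probability $o(1)$, the observer obtains $\hat{\B\theta}_{e,s}$ and $P_{\B E_s^+}\B\theta$ with boundedly many probes. For both estimates, Lemma~\ref{lem:probe} gives
\[
\mathbb P\big\{\hat\gamma_s^e\le\gamma,\ \ \text{error}<\mmse_e(\gamma+(2s+1)\eta)-\eta\big\}\to0 .
\]
Apply this on a fine finite grid of values of $\gamma$, and use the continuity of $\mmse_e$.
\end{proof}

\paragraph{Conclusion.} For $e=e_{s+1}$, Lemma~\ref{lem:info} gives
\[
b_{s+1}^e=\prc_e(\B E_s^+)-\prc_e(0)-\hat\gamma_s^e\le\sF_e(\hat\gamma_s^e)+o_P(1).
\]
Starting at $s=0$, the two lemmas supply each other's boundedness hypotheses. We obtain a random plan that satisfies \eqref{eq:adm} up to $o_P(1)$, such that the errors of the algorithm are at least $\mmse_e(\gamma_s^e)-o_P(1)$. Orthonormalize its queries. By compactness and continuity, its distance to the admissible plans tends to zero in probability. Lemma~\ref{lem:tight} now gives part (a). \qed

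\section{Proof of Theorem \ref{thm:class}}

By Theorem~\ref{thm:main} and the strict monotonicity of $\mmse_e$, it suffices to compare the SNRs of tight plans. For the alternating pattern, abbreviate $\gamma_s=\gamma_s^{s+1}$, $\bar\gamma_s=\bar\gamma_s^{s+1}$ and $b_s=b_s^s$. Tightness reads $b_s=\sF_s(\gamma_{s-1})$. Put $\bar b_s=\sF_s(\bar\gamma_{s-1})$ and $\bar c_s^2=\bar b_s-\bar b_{s-2}$, with $\bar b_0=\bar b_{-1}=0$. For every plan, admissible or not, Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:cfalt}
\gamma_s\le\CF_{s+1}(b_s,\dots,b_1,0,\dots),\qquad\text{while}\qquad\bar\gamma_s=\CF_{s+1}(\bar b_s,\dots,\bar b_1,0,\dots).
\end{equation}
The continued fraction is strictly increasing in each of these $s$ entries when all of them are positive. The hypotheses give $\bar b_1=\sF_1(0)>0$. By induction, $\bar c_s>0$ and $\bar\gamma_s>0$ for all $s\ge1$.

Take $c=\bar c$. Let $w_j=\sum_{i\le j,\ i\equiv j}c_i\xi_i$ for even $j$, and the same sum divided by $\bar b_j$ for odd $j$. Let $T_{s,k}$ and $f_s$ be the quantities of Lemma~\ref{lem:chain} for $\cK_s$ and side $s+1$. Then
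\begin{equation}\label{eq:fs}
f_s=\sum_{k=1}^s\omega_{s,k}\,p_{s+1,k}\,w_{s+1-k},\qquad\omega_{s,k}=\frac{\sigma_{s,k}}{T_{s,1}\cdots T_{s,k}} .
\end{equation}
The signs satisfy $\sigma_{s,1}=1$ and $\sigma_{s,k}=(-1)^s\sigma_{s-1,k-1}$. The coefficient of $\xi_{s+1-k}$ in $f_s$ has degree exactly $k$, and its leading term comes from the $k$-th summand alone.

For $2\le k\le s$, the recursions for $T_{s,k}$ and $T_{s-1,k-1}$ have the same entry $r$. Also $T_{s,s+1}=T_{s-1,s}=1/\rho_0$. Hence the following three statements are equivalent, and we denote them by $({\rm C}_s)$:
\begin{itemize}
\item $\alpha_{s+1,k+1}=\alpha_{s,k}$ for $3\le k\le s$;
\item $T_{s,k}=T_{s-1,k-1}$ for $3\le k\le s$;
\item there is a number $\phi_s$ with $\omega_{s,k}=\phi_s\omega_{s-1,k-1}$ for $2\le k\le s$.
\end{itemize}
Condition $({\rm S}_3)$ says that $({\rm C}_s)$ holds for every $s$.

\subsection{Attaining the continued fraction}

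\begin{lemma}\label{lem:attain}
Some tight plan has $\gamma_t=\bar\gamma_t$ if and only if $({\rm C}_s)$ holds for all $s\le t$. Every such plan satisfies $c_s=\bar c_s$, $\gamma_s=\bar\gamma_s$ and $E_s=\spn\{\xi_j,f_j:j\le s\}$ for all $s\le t$.
\end{lemma}

\begin{proof}
Suppose that $\gamma_t=\bar\gamma_t$. Since $b_s\le\bar b_s$, strict monotonicity in \eqref{eq:cfalt} forces $b_s=\bar b_s$ for all $s\le t$. Strict monotonicity of $\sF_e$ then gives $\gamma_s=\bar\gamma_s$. So $E_s$ contains the projection of $\theta_{s+1}$ on $\cK_s$, and hence contains $f_s$. The $2s$ elements $\xi_j,f_j$ are independent, because $f_j$ has degree $j$ in $\xi_1$. They therefore span $E_s$.

Now $v_s$ is a combination of $f_{s-1},f_{s-3},\dots$ and the $\xi_j$, and $f_s\in E_{s-1}+\R\lambda v_s$. For $k\ge2$, the monomial $\lambda^k\xi_{s+1-k}$ in $f_s$ can come only from a multiple of $\lambda f_{s-1}$. Comparing these coefficients gives $({\rm C}_s)$.

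Conversely, suppose that $({\rm C}_s)$ holds for all $s\le t$. Fix $s\ge 2$ and let $e=s+1$. By \eqref{eq:rec} and the equality of the odd polynomials,
\[
p_{e,k}=\lambda p_{e+1,k-1}-A_kp_{e,k-2},\qquad A_k=\alpha_{e+k,k-1}^2\qquad(k\ge2).
\]
Substituting in \eqref{eq:fs} gives
\begin{equation}\label{eq:short}
f_s=\lambda\big(\omega_{s,1}w_s+\phi_sf_{s-1}\big)-\sum_{k=2}^sA_k\,\omega_{s,k}\,p_{e,k-2}\,w_{s+1-k}.
\end{equation}
By $({\rm C}_s)$ and $({\rm C}_{s-1})$, we have $A_4=\dots=A_s$, and $\omega_{s,k}=\phi_s\phi_{s-1}\omega_{s-2,k-2}$ for $k\ge3$. So the last sum is a combination of $f_{s-2}$, $w_{s-1}$ and $\lambda w_{s-2}$. One query in $\spn\{w_s,w_{s-2},f_{s-1}\}$ therefore puts $f_s$ in $E_s$. Starting from $v_1=\xi_1$, induction gives $\gamma_s=\bar\gamma_s$ for all $s\le t$.
\end{proof}

Together with Lemma~\ref{lem:bench}, this proves part (a). Since the maximum of $\gamma_s$ is attained, it also proves the last claim of part (b).

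\subsection{No plan is optimal at two critical steps}

Let $t\ge3$ be the first index for which $({\rm C}_t)$ fails. Suppose that a tight plan is optimal at both steps $t-1$ and $t$. By Lemma~\ref{lem:attain}, $\gamma_s=\bar\gamma_s$ for $s<t$. Hence $c_s=\bar c_s$ for $s\le t$, and $E_{t-1}=\spn\{\xi_j,f_j:j<t\}$. Let $e=t+1$, $\theta=\theta_e$, and
\[
g=P_{E_t}\theta,\qquad g^*=P_{\cK_t}\theta .
\]
The same lemma shows that $g\ne g^*$. We will perturb the plan and increase $\gamma_t$.

\paragraph{Step 1: $g$ has degree $t$ in $\xi_1$.} Let $\cK'=\cK_{t-2}+\spn\{\xi_{t-1},\xi_t,\lambda\xi_t\}$ and $g'=P_{\cK'}\theta$. The form of $E_{t-1}$ gives $g\in\cK'+\R\lambda f_{t-1}$. So it suffices to show that $g\notin\cK'$.

The levels $k\ge2$ of $\cK'$ are those of $\cK_{t-2}$. By Lemma~\ref{lem:chain}, $g'$ is a combination of $f_{t-2}$, the $\xi_j$ and the $\lambda\xi_j$. For any real $\tau$, a suitable last query therefore puts $g'+\tau\lambda f_{t-1}$ in $E_t$. We claim that
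\begin{equation}\label{eq:nonzero}
\langle\theta-g',\lambda f_{t-1}\rangle\ne0 .
\end{equation}
Given this, optimality at step $t$ yields $\|\theta-g\|<\|\theta-g'\|$, and so $g\notin\cK'$.

To prove \eqref{eq:nonzero}, reduce \eqref{eq:fs} modulo $\cK'$. Only the leading terms remain:
\[
\lambda f_{t-1}\equiv\sum_{k=2}^t\sigma_{t-1,k-1}\,\nu_k\,\bar p_{e,k}\,\xi_{t+1-k},\qquad\nu_k>0 .
\]
The noise $\bar p_{e,k}z_{t+1-k}$ is orthogonal to $\theta$ and to $\cK'$. In the notation of the proof of Lemma~\ref{lem:chain}, applied to $\cK'$, it follows that
\[
\langle\theta-g',\bar p_{e,k}\xi_{t+1-k}\rangle=c_{t+1-k}\,{\rm Cov}(X_0,X_k\mid\cK').
\]
Given the observations, the variables of type $0$ form a Gaussian Markov chain. Let $j\ge1$ be a level of type $1$. The regression coefficient of $X_j$ on $X_{j-1}$ is $\alpha_j(1-\alpha_{j+1}^2/(T_jT_{j+1}))>0$. That of $X_{j+1}$ on $X_{j-1}$ is $-\alpha_j\alpha_{j+1}/(T_jT_{j+1})\le0$. So the covariance changes sign once for each level of type $1$ among $1,\dots,k-1$. It is therefore zero or has the sign $\sigma_{t,k}$. It is nonzero for $k=2$, because $B_1=\bar b_t>0$. Since $\sigma_{t,k}\sigma_{t-1,k-1}=(-1)^t$, the terms cannot cancel. This proves \eqref{eq:nonzero}.

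\paragraph{Step 2: Horner's rule.} Let ${\sf D}$ act on the polynomial coefficient of each $\xi_j$ by $\pi\mapsto(\pi-\pi(0))/\lambda$. For small real $\eta$, put
\[
g_\eta=g+\eta(g^*-g),\qquad v_s^\eta={\sf D}^{t+1-s}g_\eta\quad(s\le t).
\]
Since $g_\eta\in\cK_t$, the expression $v_s^\eta$ involves only $\xi_1,\dots,\xi_s$. It equals $\lambda v_{s-1}^\eta$ plus a linear combination of them. So these are legal queries, and $g_\eta\in E_t^\eta$. By Step 1, $v_s^\eta$ has degree $s-1$ in $\xi_1$, so the queries are independent.

By \eqref{eq:plan}, ${\sf D}g\in\spn\{v_j:j\le t\}$ and ${\sf D}v_s\in\spn\{v_j:j<s\}$. Hence $E_s^0\subset E_s$, and equality holds by dimension. Thus $\eta=0$ recovers the spaces of the given plan.

\paragraph{Step 3: the gain exceeds the loss.} Let $\gamma_s(\eta,c)$ be the SNR of the plan with the polynomial coefficients of $v^\eta$ and with parameters $c$. It is smooth near $(0,\bar c)$. For $s<t$, \eqref{eq:cfalt} gives $\gamma_s(\eta,\bar c)\le\bar\gamma_s=\gamma_s(0,\bar c)$ for both signs of $\eta$. Hence $\gamma_s(\eta,\bar c)=\bar\gamma_s+O(\eta^2)$. Since $\sF_e$ is locally Lipschitz and $\bar c_s>0$, induction shows that the tight parameters satisfy $c(\eta)=\bar c+O(\eta^2)$.

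At the last step, with parameters $\bar c$,
\[
\dist^2(\theta,E_t^\eta)\le\|\theta-g^*\|^2+(1-\eta)^2\|g^*-g\|^2,
\]
with equality at $\eta=0$. So $\gamma_t(\eta,c(\eta))\ge\gamma_t+C\eta-O(\eta^2)$ for some $C>0$ and all small $\eta>0$. This contradicts optimality at step $t$, and completes the proof of part (b).

\subsection{The posterior-mean plan}

Suppose that the plan \eqref{eq:pm} attains $\bar\gamma_j$ for all $j<s$. By Lemma~\ref{lem:chain}, its next query is a nonzero multiple of $w_s+(-1)^sf_{s-1}$, where $f_0=0$.

Under $({\rm S}_2)$, we have $T_{s,k}=T_{s-1,k-1}$ for $2\le k\le s$, and $A_3=\dots=A_s$. So $\phi_s=(-1)^s\omega_{s,1}$, and the sum in \eqref{eq:short} is a combination of $w_{s-1}$ and $f_{s-2}$. The query therefore puts $f_s$ in $E_s$. By induction, the plan is optimal at every step.

Conversely, suppose that it is optimal at every step. By part (b), $({\rm S}_3)$ holds. At step $2$,
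\[
v_2\propto w_2+\lambda w_1/T_{1,1},\qquad f_2\propto\lambda w_2+p_{1,2}\,w_1/T_{2,2}.
\]
So $f_2\in E_2$ forces $T_{1,1}=T_{2,2}$, that is, $\alpha_{0,2}=\alpha_{1,3}$. The identity $\alpha_{0,2}\alpha_{0,3}=\alpha_{1,2}\alpha_{1,3}$ then gives $\alpha_{0,3}=\alpha_{1,2}$. Hence $({\rm S}_2)$ holds. \qed

\section{Proof of Theorem \ref{thm:dyadic}}

\paragraph{The schedule is a proper plan.} Let the first step of each sweep have equality in \eqref{eq:adm}, and let the other steps have $c_s=0$. By \eqref{eq:alg}, the message of a sweep on side $e$ is then $M=\sum_{j:\,e_j=e}c_j\xi_j$, summed over the steps so far. The pattern alternates because every $L_i$ is odd.

At the end of a sweep, assign to each $\xi_j$ with $c_j>0$ a depth: the largest length of a sweep on its side that started at step $j$ or later. The resulting space $\cK$ contains $E_s$, apart from the unused $\xi_j$ with $c_j=0$. Its levels have exactly the $(M_k,B_k)$ used in \eqref{eq:field}. By Lemma~\ref{lem:chain}, $P_{\cK}\theta_e$ is a combination of vectors already computed, so it equals $P_{E_s}\theta_e$. Thus $\gamma_s^e=\CF_e(B)$, and \eqref{eq:field} gives $h_s^e$. So Appendix~\ref{app:ach} applies to the schedule.

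\paragraph{Accuracy.} We show by induction that the SNRs after phase $i$ are at least $\bar\gamma_i^e$ on both sides. Let $k\le i$ and $2^j\le k<2^{j+1}$. Among the $k$ integers $i+1-k,\dots,i$ there is a multiple $i'$ of $2^j$, and $L_{i'}\ge k$. So level $k$ was refreshed after the end of phase $i-k$. This gives $B_k\ge\sF_{e+k}(\bar\gamma_{i-k}^{e+k})$, and monotonicity of $\CF_e$ closes the induction. The lower bound for $t$ products follows from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:bench}.

\paragraph{Cost.} Since $L_i=\sum_{j:\,2^j\mid i}2^j$, the number of products is
\[
2\sum_{i\le t}L_i=2\sum_{j\ge0}2^j\lfloor t/2^j\rfloor\le2t\log_2(2t).
\]
For the memory bound, group the levels into blocks $2^j\le k<2^{j+1}$. The relative weights of one block in \eqref{eq:field} depend only on the numbers $B_k$ of that block and of deeper ones. They therefore change only in the two sweeps of a phase divisible by $2^j$, and such a phase refreshes the whole block. So each vector is used with at most two sets of relative weights before it is replaced. These weights are deterministic and can be computed in advance. It suffices to accumulate a bounded number of weighted sums per block while running \eqref{eq:rec}, and there are at most $\log_2(2t)$ blocks. \qed

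\section{Two Auxiliary Lemmas}

\begin{lemma}\label{lem:equiv}
Let $\B u_1,\B u_2,\dots$ be vectors, each on one side, chosen from the earlier products $\B W\B u_i$ and from randomness independent of $\B W$. The conditional law of $\B W$, given that randomness and $j$ products, is $\Pi_j(\,\cdot\mid\B u_1,\B W\B u_1,\dots,\B u_j,\B W\B u_j)$ for a kernel $\Pi_j$ that does not depend on the rule of choice. The kernel can be taken equivariant: applying $\B R\in O(d)\times O(n)$ to all its arguments transforms it by $\B W\mapsto\B R\B W\B R^{\sT}$.
\end{lemma}

\begin{proof}
The law $\Pi_0$ of $\B W$ is invariant. Given $\Pi_{j-1}$, disintegrate it with respect to $\B W\mapsto\B W\B u_j$, jointly measurably in $\B u_j$ and the earlier arguments. Since $\Pi_{j-1}$ is equivariant, conjugating this disintegration by $\B R$ gives another one. Its average over a Haar distributed $\B R$ is an equivariant disintegration, which we call $\Pi_j$. Given the past, $\B u_j$ is fixed, so $\Pi_j$ is the conditional law.
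\end{proof}

\begin{lemma}\label{lem:probe}
In the smoothed model of Appendix~\ref{app:lb}, fix a side $e$. An observer receives $\|\B\theta_e\|$, $\B y_e$, and finitely many independent Gaussian observations of $\B\theta_e$ with total SNR $\gamma$. The observer also receives a random element that is conditionally independent of $\B\theta_e$, $\check{\B\theta}_e$ and these data given $\|\B\theta_e\|$, and then makes a bounded number of adaptive probes. Any resulting estimate $\hat{\B\theta}$ satisfies $\|\hat{\B\theta}-\B\theta_e\|^2/n_e\ge\mmse_e(\gamma)-o_P(1)$.
\end{lemma}

\begin{proof}
Drop the index $e$ from vectors. We may take $\check{\B\theta}$ as the target, and assume that there are exactly $N$ orthonormal probes. Let $\B o$ consist of $\B y$ and the Gaussian observations, and let $D=(\check{\B\theta},\B o)$.

Define a reference law $\mathbb Q$ with i.i.d.\ rows. On side $0$, it is the true law. On side $1$, it is obtained by taking $\B\theta\sim\cN(0,\rho_1\B I)$. In both cases, $\mathbb Q$ and the true law agree after conditioning on $u=\|\B\theta\|^2$. Let $\psi$ be the density of $u$ under $\mathbb Q$. With probability tending to one, $u\le Cn$ and $\psi(u)\ge e^{-o(n)}$. On side $0$, this holds because $\mathbb Q\{u\le Cn,\ \psi(u)\le n^{-2}\}\le C/n$. On side $1$, it follows from the chi-square density and $u/n\to\rho_1$. Fix such a $u$, and fix the extra random element.

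Under $\mathbb Q$ and given $D$, the vector $\B\theta$ is Gaussian with covariance $\upsilon\B I$, where $\upsilon\ge n^{-C}$. For fixed orthonormal directions, the joint density of $u$ and the probe values $a\in\R^N$ is a Gaussian density times a scaled noncentral chi-square density. It is at most $(2\pi\upsilon)^{-N/2}/(2\upsilon)\le n^{C'}$. The same bound holds for adaptive directions. Indeed, that density is the product of the successive conditional densities on slices of the sphere. At each point $a$, this product equals the one for the fixed directions that $a$ selects.

So, given $u$, the pair $(D,a)$ has density at most $n^{C'}/\psi(u)=e^{o(n)}$ with respect to the product of $\mathbb Q$ and Lebesgue measure. Also $\|a\|^2\le Cn$. For any event $\mathcal A$, we conclude that
\[
\mathbb P\{(D,a)\in\mathcal A\mid u\}\le e^{o(n)}\sup_a\,\mathbb Q\{(D,a)\in\mathcal A\}.
\]

With $a$ frozen, the estimate is a function of $\B o$. Truncate the squared loss at a level $U$. Under $\mathbb Q$ and given $\B o$, the coordinate losses are independent and bounded. Their conditional means are at least the conditional Bayes risks, which are i.i.d.\ and bounded. The law of one row of $D$ converges in total variation to that of the unsmoothed scalar channel. So the mean of these risks converges to the truncated Bayes risk of that channel, which increases to $\mmse_e(\gamma)$ as $U\to\infty$.

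For any $\eta>0$, take $U$ large and apply Hoeffding's inequality twice. The $\mathbb Q$-probability of an error below $\mmse_e(\gamma)-\eta$ is then at most $e^{-cn}$, uniformly in $a$. This outweighs the factor $e^{o(n)}$.
\end{proof}

\end{document}
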